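# A short contraction proof of convergence for the shift-splitting fixed point iteration

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the main convergence theorem of Li, Li and Dou for the shift-splitting fixed point iteration (FPI-SS) method for generalized absolute value equations. One Lipschitz constant, written as a maximum of three numbers, yields their error estimate, their parameter range, and convergence in that range. Unique solvability, which they assume, follows in the same range. A change of norm recovers their second theorem and a wider parameter range known from later work. A scalar example shows that, for a nonzero absolute value term, this wider range of the relaxation parameter is the best possible in terms of the two matrix norms that define it.

**Keywords** Generalized absolute value equation · Shift-splitting · Contraction · Maximum norm

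**Mathematics Subject Classification 2010** 65F10 · 65H10 · 90C30

## 1 Introduction

Given $A,B\in\mathbb{R}^{n\times n}$ and $b\in\mathbb{R}^n$, the generalized absolute value equation (GAVE) asks for $x\in\mathbb{R}^n$ with

$$Ax-B|x|=b, \tag{1}$$

where $|x|$ is taken entry by entry. It goes back to Rohn [1] and is closely tied to the linear complementarity problem [2].

Several solvers treat $y=|x|$ as a second unknown. For $B=I$, this leads to the SOR-like method of Ke and Ma [3] and the fixed point iteration (FPI) of Ke [4]. Li, Li and Dou [5] combined the latter with the shift-splitting of Bai, Yin and Su [6] to obtain the FPI-SS method. Their main result [5, Theorem 1] is proved through entrywise inequalities with $2\times2$ nonnegative matrices, under the assumption that (1) is uniquely solvable.

FPI-SS is a special case of the relaxed splitting method of Song and Song [7], which Li, Chen and Han [8] generalized further. Corollary 2 of [8] gives a wider parameter range, attributed there to [7, Lemma 3], and proves unique solvability in that range. Its proof uses the spectral radius of a comparison matrix, a root criterion for quadratics, a Neumann series, and a separate uniqueness argument. Related methods are analyzed in the same way in [9, 10].

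In this paper, we bound the Lipschitz constant of one iteration step directly. The whole proof of [5, Theorem 1] then consists of two triangle inequalities and one paragraph. The two inequalities are those of [5, (18)–(19)], proved here for arbitrary pairs of points. Weighted block maximum norms are a classical tool for Gauss–Seidel-type iterations [11, Section 3.1], and the contraction principle has been applied to other iterations for absolute value equations, for example in [12]. Our contribution is the shorter argument and an example showing sharpness. The convergence conditions themselves are known.

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. The symbol $\|\cdot\|_\infty$ is the maximum norm of a vector or the largest absolute row sum of a matrix. We use Banach's contraction principle in the following form: a self-map of a finite-dimensional real normed space with a Lipschitz constant less than one has exactly one fixed point, and its iterates converge to that point from every start. The principle is needed only for the existence of a solution, which [5] assumes.

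Section 2 recalls the method, and Section 3 contains the convergence proofs. Section 4 gives the example, and Section 5 concludes.

## 2 The FPI-SS method and its fixed points

Fix $\omega>0$, and fix $\alpha>0$ such that $\alpha I+A$ is nonsingular. These assumptions apply to all statements below.

**Algorithm 1** (The FPI-SS method [5]). Starting from any $x^{(0)},y^{(0)}\in\mathbb{R}^n$, set $(x^{(k+1)},y^{(k+1)})=F(x^{(k)},y^{(k)})$ for $k\ge0$, where $F(x,y)=(x_+,y_+)$ is given by

$$\begin{cases} x_+=(\alpha I+A)^{-1}\big[(\alpha I-A)x+2(By+b)\big],\\ y_+=(1-\omega)y+\omega|x_+|.\end{cases} \tag{2}$$

The equation $F(x,y)=(x,y)$ says that $Ax=By+b$ and $y=|x|$. Hence the fixed points of $F$ are exactly the pairs $(x^*,|x^*|)$ with $x^*$ a solution of (1).

## 3 Convergence of the FPI-SS method

Following [5], put

$$\delta=\|(\alpha I+A)^{-1}(\alpha I-A)\|,\qquad \beta=2\|(\alpha I+A)^{-1}B\|,\qquad \gamma=|1-\omega|.$$

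For a solution $x^*$ of (1), write $e_k^x=x^*-x^{(k)}$ and $e_k^y=|x^*|-y^{(k)}$.

**Lemma 1** *If two points of $\mathbb{R}^n\times\mathbb{R}^n$ differ by $(u,v)$, then their images under $F$ differ by a pair $(u_+,v_+)$ with*

$$\|u_+\|\le\delta\|u\|+\beta\|v\|,\qquad \|v_+\|\le\gamma\|v\|+\omega\|u_+\|. \tag{3}$$

*Proof* Subtract the two copies of (2) and apply the triangle inequality. In the second line, use $\big||s|-|t|\big|\le|s-t|$ in each coordinate. ∎

The next statement is [5, Theorem 1], with unique solvability moved from the hypotheses to the conclusions.

**Theorem 1** *Set*

$$E^{(k)}=\begin{pmatrix}\|e_k^x\|\\ \|e_k^y\|\end{pmatrix},\qquad L=\begin{pmatrix}\delta&\beta\\ \omega\delta&\omega\beta+\gamma\end{pmatrix}.$$

(i) *For every solution $x^*$ of (1) and every $k\ge 0$, we have $\|E^{(k+1)}\|_\infty\le\|L\|_\infty\|E^{(k)}\|_\infty$.*

(ii) *The inequality $\|L\|_\infty<1$ is equivalent to*

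$$\delta+\beta<1\quad\text{and}\quad 0<\omega<\frac{2}{1+\delta+\beta}. \tag{4}$$

(iii) *Under (4), the GAVE (1) has a unique solution $x^*$, and $(x^{(k)},y^{(k)})\to(x^*,|x^*|)$ from every initial pair.*

*Proof* Let $q=\delta+\beta$, and measure a pair $(u,v)$ by the norm $r=\max\{\|u\|,\|v\|\}$. By (3), $\|u_+\|\le qr$, and therefore $\|v_+\|\le(\gamma+\omega q)r$. The factors $q$ and $\gamma+\omega q$ are the row sums of $L$. Since $\gamma=\max\{1-\omega,\omega-1\}$, the map $F$ is Lipschitz with constant

$$\|L\|_\infty=\max\{\,q,\ \ 1-\omega(1-q),\ \ \omega(1+q)-1\,\}. \tag{5}$$

Comparing an iterate with the fixed point $(x^*,|x^*|)$ gives (i). Each of the first two numbers in (5) is less than one exactly when $q<1$, and the third exactly when $\omega<2/(1+q)$. This is (ii). Under (4), $F$ is thus a contraction, which gives (iii). ∎

**Remark 1** The proof in [5] arranges (3) as a triangular matrix inequality, multiplies by a nonnegative inverse, and invokes monotonicity of matrix products and of norms. Taking the maximum first removes these steps. Formula (5) replaces the subsequent chain of five equivalences between systems of inequalities. If a solution is assumed to exist, as in [5], convergence follows by iterating (i), and even the contraction principle is unnecessary.

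The main theorem is now proved. The other results of this section come from changing the norm, and we begin with [5, Theorem 2].

**Theorem 2** *Set*

$$E_\omega^{(k)}=\begin{pmatrix}\|e_k^x\|\\ \omega^{-1}\|e_k^y\|\end{pmatrix},\qquad T=\begin{pmatrix}\delta&\omega\beta\\ \delta&\omega\beta+\gamma\end{pmatrix}.$$

*For every solution $x^*$ of (1), we have $\|E_\omega^{(k+1)}\|\le\|T\|\,\|E_\omega^{(k)}\|$. The inequality $\|T\|<1$ is equivalent to*

$$\delta\gamma<1\quad\text{and}\quad 2\delta^2+\omega^2\beta^2+(\omega\beta+\gamma)^2<1+\delta^2\gamma^2. \tag{6}$$

*Under (6), the conclusions of Theorem 1(iii) hold.*

*Proof* By (3), the nonnegative vector $(\|u_+\|,\omega^{-1}\|v_+\|)^{\mathrm T}$ is entrywise at most $T(\|u\|,\omega^{-1}\|v\|)^{\mathrm T}$. Squaring and adding the entries shows that $F$ is Lipschitz with constant $\|T\|$ in the norm $(\|u\|^2+\omega^{-2}\|v\|^2)^{1/2}$. This gives the estimate, and it makes $F$ a contraction when $\|T\|<1$.

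Let $\sigma_1,\sigma_2$ be the singular values of $T$. Their product is $|\det T|=\delta\gamma$, and $\sigma_1^2+\sigma_2^2$ is the sum of the squared entries of $T$. So (6) reads

$$\sigma_1\sigma_2<1\quad\text{and}\quad(1-\sigma_1^2)(1-\sigma_2^2)>0.$$

The second inequality says that $\sigma_1$ and $\sigma_2$ lie strictly on the same side of $1$, and the first selects the lower side. Hence (6) is equivalent to $\|T\|<1$. ∎

Adding one weight to the proof of Theorem 1 yields the wider range of [7, 8], with no spectral argument.

**Theorem 3** *The conclusions of Theorem 1(iii) hold whenever*

$$\delta+\beta<1\quad\text{and}\quad0<\omega<\frac{2}{1+\nu},\qquad\text{where }\ \nu=\frac{\beta}{1-\delta}. \tag{7}$$

*Proof* Since $0\le\nu<1$, we can choose $t\in(\nu,1)$ with $\omega<2/(1+t)$. Put $q=\delta+\beta/t$, so that $q<1$, and use the norm $r=\max\{\|u\|/t,\|v\|\}$. By (3), $\|u_+\|/t\le qr$, and therefore $\|v_+\|\le(\gamma+\omega t)r$. Moreover,

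$$\gamma+\omega t=\max\{1-\omega(1-t),\ \omega(1+t)-1\}, \tag{8}$$

which is less than one by the choice of $t$. Hence $F$ is a contraction. ∎

**Remark 2** By the identity (8) with $t=\nu$, condition (7) is equivalent to $\delta<1$ and $\gamma+\omega\nu<1$. This is in turn equivalent to

$$\delta\gamma<1\quad\text{and}\quad\omega\beta<(1-\delta)(1-\gamma), \tag{9}$$

which is the form used in [8, Corollary 2]. It contains all three convergence conditions of [5]:

- Condition (4) implies (7), because $\delta+\beta-\nu=\delta(1-\delta-\beta)/(1-\delta)\ge0$.
- The second inequality in (6) can be written as $(\delta+\omega\beta+\gamma)^2+(\delta-\omega\beta)^2<(1+\delta\gamma)^2$. It gives $\delta+\omega\beta+\gamma<1+\delta\gamma$, so (6) implies (9).
- The hypotheses of [5, Corollary 1] say that $\delta$, $\omega\beta$ and $\gamma$ are all less than $\theta=(3-\sqrt5)/2$. They imply (9), because $\theta=(1-\theta)^2$.

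## 4 A scalar example

We show that, when $\beta>0$ and $\delta+\beta<1$, no guarantee based only on $\delta$ and $\beta$ can allow a value of $\omega$ beyond the range (7).

**Example 1** Prescribe $\alpha>0$, $\delta\ge0$ and $\beta>0$ with $\delta+\beta<1$, and let $\omega\ge2/(1+\nu)$. Take $n=1$ and

$$A=\frac{\alpha(1+\delta)}{1-\delta},\qquad B=-\frac{\alpha\beta}{1-\delta},\qquad b=\frac{\alpha g}{1-\delta},$$

with $g$ to be chosen. Then (2) becomes

$$x_+=-\delta x-\beta y+g,\qquad y_+=(1-\omega)y+\omega|x_+|,$$

so the two norms have the prescribed values $\delta$ and $\beta$. The GAVE is uniquely solvable because $A>|B|$. Put $m=(2-\omega)(1-\delta)/\omega$. The assumption on $\omega$ is equivalent to $m\le\beta$, which leaves two cases.

*Case $|m|\le\beta$.* Take $g=(1+\delta)m+\beta^2$, and consider the two points

$$(x,y)=\big(m+\varepsilon\beta,\ \beta+\varepsilon(1-\delta)\big),\qquad\varepsilon=\pm1.$$

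Substitution gives $x_+=m-\varepsilon\beta$. Thus $|x_+|=\beta-\varepsilon m$, and

$$y_+=\beta+\varepsilon\big[(1-\omega)(1-\delta)-\omega m\big]=\beta-\varepsilon(1-\delta).$$

So $F$ exchanges the two points. Starting at either one, $x^{(k)}$ alternates between $m+\beta$ and $m-\beta$.

*Case $m<-\beta$.* Here $\omega>2+\omega\nu$. Take $g=0$ and $(x^{(0)},y^{(0)})=(0,1)$, and suppose that $\{x^{(k)}\}$ is bounded. Since $\beta y^{(k)}=-x^{(k+1)}-\delta x^{(k)}$, the number $R=\sup_k|y^{(k)}|\ge1$ is finite. As $\delta\nu+\beta=\nu$, induction gives $|x^{(k)}|\le\nu R$ for all $k$. Hence

$$(\omega-1)|y^{(k)}|\le|y^{(k+1)}|+\omega|x^{(k+1)}|\le(1+\omega\nu)R.$$

Taking the supremum yields $\omega\le2+\omega\nu$, a contradiction.

In both cases $\{x^{(k)}\}$ fails to converge.

## 5 Conclusion

The main theorem of [5] follows from the single Lipschitz constant (5). With one weight added to the norm, the same argument proves unique solvability and convergence under the wider condition (7). For $\beta>0$, the bound on $\omega$ in (7) is sharp over the class of problems with given $\delta$ and $\beta$. This is a worst-case statement, and a particular GAVE may admit larger values of $\omega$.

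## References

1. Rohn, J.: A theorem of the alternatives for the equation $Ax+B|x|=b$. Linear Multilinear Algebra **52**(6), 421–426 (2004)
2. Mangasarian, O.L., Meyer, R.R.: Absolute value equations. Linear Algebra Appl. **419**(2–3), 359–367 (2006)
3. Ke, Y.-F., Ma, C.-F.: SOR-like iteration method for solving absolute value equations. Appl. Math. Comput. **311**, 195–202 (2017)
4. Ke, Y.-F.: The new iteration algorithm for absolute value equation. Appl. Math. Lett. **99**, 105990 (2020)
5. Li, X., Li, Y.-X., Dou, Y.: Shift-splitting fixed point iteration method for solving generalized absolute value equations. Numer. Algorithms **93**, 695–710 (2023)
6. Bai, Z.-Z., Yin, J.-F., Su, Y.-F.: A shift-splitting preconditioner for non-Hermitian positive definite matrices. J. Comput. Math. **24**(4), 539–552 (2006)
7. Song, J., Song, Y.-Z.: Relaxed-based matrix splitting methods for solving absolute value equations. Comput. Appl. Math. **42**, 19 (2023). Cited here as described in [8]
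8. Li, X.-H., Chen, C.-R., Han, D.-R.: A generalization of the relaxation-based matrix splitting iterative method for solving the system of generalized absolute value equations. arXiv:2312.10891
9. Li, X.-H., Chen, C.-R.: A generalization of the Newton-based matrix splitting iteration method for generalized absolute value equations. arXiv:2309.09520
10. Liu, J., Luo, T., Chen, C.-R., Han, D.-R.: SOR-like iteration and FPI are consistent when they are equipped with certain optimal iterative parameters. arXiv:2412.12608
11. Bertsekas, D.P., Tsitsiklis, J.N.: Parallel and Distributed Computation: Numerical Methods. Prentice-Hall (1989)
12. Chen, C.-R., Yu, D.-M., Han, D.-R.: An inexact Douglas-Rachford splitting method for solving absolute value equations. arXiv:2103.09398
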